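# Error Bounds for Finite Model Approximations in Decentralized Stochastic Control and Exact Rates for Witsenhausen's Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite models obtained by uniform quantization of measurements and actions are known to be asymptotically optimal for many team problems. We study how fast they converge, assuming no regularity of optimal policies. We first treat sequential teams with measurement densities, actions in a cube, and an integrably bounded reduced cost that is continuous in the actions. Their error is bounded by second-order moduli of smoothness of the data and a tail term. We then treat linear-quadratic-Gaussian teams with independent nondegenerate measurement noises and a cost strictly convex in the actions. Under any pattern of measurement sharing, mesh $h$ and a range polynomial in $1/h$ give error $O(h^2)$. This order is exact if the last agent has private measurements, affects no measurement, and cannot be made constant without loss. For Witsenhausen's counterexample, and for the Gaussian relay channel unless the zero policy is optimal, the best uniform model with $n$ cells has error of exact order $n^{-2}\log n$. The best policy with $n$ actions per agent has error of exact order $n^{-2}$. For Witsenhausen's counterexample we express the leading constant of the latter error in terms of the optimal policies.

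## I. Introduction

The study of teams, in which several agents minimize a common cost using different information, began with Marschak [1] and Radner [2]. Witsenhausen showed that a linear-quadratic-Gaussian (LQG) team need not have a linear optimal policy [3], and that dynamic teams can often be rewritten as static ones [4]. Optimal policies exist in considerable generality [5], but they can rarely be found explicitly.

Saldi, Yüksel and Linder [6] proved that finite models built by uniform quantization are asymptotically optimal. They applied this to Witsenhausen's counterexample and the Gaussian relay channel. Their proof uses Lusin's theorem and gives no rate. They remark that rates would follow from smoothness of optimal policies, of the kind established in [7]. That route is unavailable for Witsenhausen's counterexample, because at the usual benchmark parameters every optimal first controller has jumps [8]. Our purpose is to obtain rates from the problem data alone, together with matching lower bounds.

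The later approximation results for general teams that we know of are also qualitative [9], [10]. Rates are available for single-agent Markov decision processes under Lipschitz conditions [11].

More is known about Witsenhausen's counterexample itself. Wu and Verdú [12] analyzed it by optimal transport, and Quartz et al. [8] give tight numerical bounds on its value at the benchmark parameters. Several recent manuscripts give algorithms with a prescribed tolerance, and explicit error bounds when the first action takes finitely many values. We rely on the accounts of them in [8] and [13], and claim no priority for upper bounds of that kind. To our knowledge, neither rates for general teams nor the exact rate of the models of [6] have been established.

Several of our tools come from other fields. Interpolation kernels are used by Carter [14] to compare statistical experiments, and unbiased rounding underlies dual quantization [15]. Poisson summation is standard in the analysis of dither [16]. Lemma 3 follows Gehring's higher integrability argument [17]. The order $n^{-2}\log n$ is familiar from uniform quantization of a Gaussian source [18]. Lemmas 7 and 8 adapt arguments from high-resolution quantization [19] and polygonal approximation [20].

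**Contributions.**

(i) For teams with Euclidean measurement densities, actions in a cube, and an integrably bounded reduced cost that is continuous in the actions, we bound the error of the finite model explicitly (Theorem 1). Continuity in the measurements is not needed.

(ii) For LQG teams with independent nondegenerate measurement noises and a cost strictly convex in the actions, we prove the rate $h^2$ (Theorem 2). A matching lower bound holds under a condition on the last agent (Theorem 4). Suppose that the cost depends only on the state and the actions, and that only the $d$ scalar measurements are quantized, with small mesh $h$ and unbounded range. Then the relative loss is at most $3h^2\log(2d/h)$, whatever the system matrices (Theorem 3).

(iii) For Witsenhausen's counterexample, and for the relay channel unless the zero policy is optimal, the models of [6] with a suitable range converge at the exact rate $n^{-2}\log n$. Unrestricted $n$-level policies converge at the exact rate $n^{-2}$, and for Witsenhausen's counterexample we find the leading constant (Theorems 5–7).

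Section II sets up the model. Section III treats static teams and static reductions with bounded actions, and Section IV treats dynamic Gaussian teams. Sections V and VI contain the two applications, and Section VII lists what remains open.

## II. Sequential Teams and Their Finite Models

There are $N$ agents, a state $x$ with law $P$ on a Borel space, and scalar measurements $y=(y_1,\dots,y_d)$. Agent $i$ observes $y^i=(y_k)_{k\in I_i}$ and takes the action $u^i=\gamma^i(y^i)$, where $\gamma^i$ is measurable. We stack the actions into $u=\gamma(y)\in\mathbb R^m$. The sets $I_i$ may overlap, so measurements may be recalled or shared.

Given the past, $y_k$ has a Lebesgue density $\rho_k(y_k\mid x,y_1,\dots,y_{k-1},u)$. The team is sequential: $\rho_k$ may depend on $u^i$ only if $I_i\subset\{1,\dots,k-1\}$. For a measurable cost $c\ge0$, let $J(\gamma)=E_\gamma[c(x,y,u)]$ and $J^*=\inf_\gamma J(\gamma)$.

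Write $\langle F,\gamma\rangle=\int F(y,\gamma(y))\,dy$. The static reduction [4], taken with respect to Lebesgue measure, is
$$J(\gamma)=\langle C,\gamma\rangle,\qquad C(y,u)=\int c(x,y,u)\prod_{k=1}^d\rho_k\;P(dx).\tag{1}$$
We call $C$ the *reduced cost*.

Fix a mesh $h>0$. Let $q$ send each cell $[jh,(j+1)h)$ to its midpoint, and apply it to vectors coordinatewise. A *lattice policy* depends on $y$ only through $q(y)$ and takes values in $h\mathbb Z^m$.

For $L\in h\mathbb N$ and $M>0$, let $\Gamma_{h,L,M}$ consist of the lattice policies with $|\pi|_\infty\le M$ that treat all values of a measurement outside $[-L,L)$ as one symbol. These are the policies of a finite team with $n=2L/h$ cells and one overload symbol per measurement. Put
$$J^*_{h,L,M}=\min_{\pi\in\Gamma_{h,L,M}}J(\pi),\qquad Q=[-L,L)^d .$$
If $\pi$ is a lattice policy bounded by $M$, define $\pi^\circ\in\Gamma_{h,L,M}$ by letting each agent play $0$ whenever one of its measurements is overloaded. Then $\pi^\circ=\pi$ on $Q$.

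### A. Auxiliary Results

The lower bounds use the following case of the two-constants theorem.

**Lemma 1** ([21, Section 4.3]). There is an absolute constant $\theta\in(0,1)$ such that every entire function $\Phi$ satisfies
$$|\Phi(0)|\le\Big(\max_{[1,2]}|\Phi|\Big)^{\theta}\Big(\max_{|z|\le3}|\Phi|\Big)^{1-\theta}.$$

For the upper bounds we move the quantization from the policy to the cost. The kernel
$$\kappa(t,w)=h^{-1}\big(1-|t-q(w)|/h\big)_+$$
is a probability density in each variable. To sample $w$ from $\kappa(t,\cdot)$, choose one of the two midpoints adjacent to $t$ with the weights of linear interpolation, and then choose a uniform point of its cell. Thus $w$ has mean $t$, and $|w-t|\le3h/2$. Similarly, the random rounding $r(t)=h\lfloor t/h+\vartheta\rfloor$, with $\vartheta$ uniform on $[0,1)$, has mean $t$.

Let $T_k$ average a function of $z=(y,u)$ over the replacement of $y_k$ by a sample from $\kappa(y_k,\cdot)$. Let $T_j'$ average it over the replacement of $u_j$ by $r(u_j)$. The product $T$ of all these operators has the form
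$$TF(z)=E F(z+\xi),\qquad E\xi=0,\quad |\xi|_\infty\le 3h/2,\tag{2}$$
where the law of $\xi$ depends on $z$.

**Lemma 2.** For every measurable $F\ge0$ and every policy $\gamma$ there is a lattice policy $\pi$ with $\langle F,\pi\rangle\le\langle TF,\gamma\rangle$. Each value of $\pi$ is obtained by rounding the coordinates of a value of $\gamma$ up or down.

*Proof.* Let $\tau_1,\dots,\tau_d$ be independent with density $h^{-1}(1-|t|/h)_+$, and round the $m$ action coordinates with further independent variables $\vartheta_j$. For each fixed $(\tau,\vartheta)$,
$$\pi_{\tau,\vartheta}(y)=r\big(\gamma(q(y)+\tau)\big)$$
is a lattice policy with the prescribed information sets. The point $y'=q(y)+\tau$ has density $\prod_k\kappa(y_k',y_k)$. By Tonelli's theorem,
$$E\langle F,\pi_{\tau,\vartheta}\rangle=\iint\prod_k\kappa(y'_k,y_k)\,EF\big(y,r(\gamma(y'))\big)\,dy\,dy'=\langle TF,\gamma\rangle .$$
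Some realization of $(\tau,\vartheta)$ does no worse than the mean. ∎

## III. Error Bounds for Static Team Problems

This section concerns the static problem (1) with bounded actions. It applies equally to dynamic teams through their reduction.

**Assumption 1.**

(a) The actions are restricted to $[-M,M]^m$.

(b) $C(y,\cdot)$ is continuous for every $y$.

(c) $\|C\|<\infty$, where $\|F\|=\int\sup_u|F(y,u)|\,dy$.

Define the second-order moduli
$$\omega_k(h)=\sup_{|t|\le h}\big\|C(y+te_k,u)-2C(y,u)+C(y-te_k,u)\big\|,$$
$$\omega_j'(h)=\int\sup\big|C(y,u+te_j)-2C(y,u)+C(y,u-te_j)\big|\,dy .$$
The last supremum is over $|t|\le h$ and $u\pm te_j\in[-M,M]^m$. Both moduli tend to zero with $h$. For the first, this is continuity of translation in the space of integrable functions with values in the continuous functions on the cube. For the second, it is dominated convergence.

**Theorem 1.** Under Assumption 1, if $L,M\in h\mathbb N$, then
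$$0\le J^*_{h,L,M}-J^*\le4\sum_{k=1}^d\omega_k(h)+\sum_{j=1}^m\omega'_j(h)+\int_{Q^c}\sup_uC(y,u)\,dy .$$

*Proof.* Given $\gamma$, Lemma 2 provides a lattice policy $\pi$, bounded by $M$, with $J(\pi)\le J(\gamma)+\|TC-C\|$. Passing to $\pi^\circ$ adds at most the last integral. Each $T_k$ is a contraction for $\|\cdot\|$, because $\kappa$ is a density in both variables. Each $T_j'$ is also a contraction. Hence
$$\|TC-C\|\le\sum_k\|T_kC-C\|+\sum_j\|T'_jC-C\| .$$

Let $F$ be the Steklov mean of $C$ in $y_k$, that is, its convolution with $h^{-1}(1-|t|/h)_+$. By symmetry of this density, $\|F-C\|\le\omega_k(h)/2$. The function $h^2\partial_k^2F$ is the second difference of $C$ with step $h$, so its norm is at most $\omega_k(h)$. The displacement in $T_k$ is centered, so Taylor's formula gives
$$|T_kF-F|(y,u)\le\int(3h/2-|t|)_+\,|\partial_k^2F(y+te_k,u)|\,dt .$$
Therefore $\|T_kF-F\|\le\frac94\omega_k(h)$, and
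$$\|T_kC-C\|\le2\|F-C\|+\tfrac94\omega_k(h)\le4\omega_k(h).$$

The operator $T_j'$ is linear interpolation in $u_j$. On a grid interval, the interpolation error $e$ vanishes at both endpoints. Take a point where $|e|$ is largest, and form the second difference there with step equal to the distance to the nearer endpoint. Its modulus is at least $\max|e|$, and it equals the corresponding second difference of $C$. Thus $\|T'_jC-C\|\le\omega_j'(h)$. ∎

**Remark 1.** If $C$ is twice continuously differentiable and its pure second derivatives have finite norm, the two sums are $O(h^2)$. No rate follows from continuity alone. Indeed, for one agent with $y$ uniform on $[0,1]$ and $c=(u-g(y))^2$, the error is at least the squared $L^2$ distance from $g$ to the step functions on the grid. By the uniform boundedness principle, no rate for this distance holds for all continuous $g$.

## IV. Convergence Rates for Dynamic Gaussian Teams

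We now allow unbounded actions and costs.

### A. Gaussian Teams and Their Static Reduction

**Assumption 2.**

(a) $y=Hx+Bu+v$, where $x$ and $v$ are independent standard Gaussian vectors and $B$ respects the sequential order. The vector $x$ may be absent.

(b) The actions are unconstrained, $c$ is a positive semidefinite quadratic form in $(x,y,u)$, and $c(0,Bu,u)>0$ for $u\ne0$.

After normalization, this covers finite-horizon decentralized LQG control with positive definite control weights and independent sensor noises of positive variance. The vector $x$ then collects the initial state and the process noise.

Put $U=|u|_\infty$ and $W=|(x,v)|$. By (b), there are $0<\lambda\le\Lambda$ with
$$\lambda U^2-\Lambda W^2\le c\le\Lambda(U^2+W^2).\tag{3}$$
Let $\eta=\lambda/\Lambda$ and $\nu=2+\|B\|_{\infty\to\infty}$. The letter $K$ denotes positive constants that may change from line to line. They depend on the problem data, but not on $h,L,M,n$ or the policy. We write $\phi$ for the standard Gaussian density in any dimension.

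The reduced cost is $C(y,u)=\int c\,\phi(v)\,P(dx)$, with $v=y-Hx-Bu$. With the same substitution, define
$$D_{r,b}(y,u)=\int(1+U^r)e^{bW}\phi(v)\,P(dx),$$
so that $\langle D_{r,b},\gamma\rangle=E_\gamma[(1+U^r)e^{bW}]$.

The derivatives of $c\,\phi(v)$ in $(y,u)$ of order at most two are bounded by $K(1+U^2)(1+W)^4\phi(v)$. A shift of $(y,u)$ by $\xi$ with $|\xi|_\infty\le2$ moves $v$ by at most a constant $\beta$, and $\phi(v+e)\le\phi(v)e^{|e||v|}$. Consequently, for fixed $r,b$ and such $\xi$,
$$|\nabla^2C|\le KD_{2,1},\qquad |y|^2C\le KD_{4,1},\qquad D_{r,b}(\cdot+\xi)\le KD_{r,b+\beta}.\tag{4}$$
By (2), (4) and Taylor's formula,
$$TC\le C+Kh^2D_{2,1+\beta}\qquad(h\le1).\tag{5}$$

If a policy $\pi$ is bounded by $M\ge1$ and $L\ge\nu M$, then $y\notin Q$ forces $|Hx+v|_\infty\ge2M$. Hence (3) gives
$$\langle C1_{Q^c},\pi\rangle\le Ke^{-M^2/K}.\tag{6}$$

Let $\gamma_t$ be the policy $\gamma$ with every action coordinate clipped to $[-t,t]$. Drive both policies by the same $(x,v)$, and let $U$ refer to $\gamma$. The two trajectories agree on $\{U\le t\}$. So the actions of $\gamma_t$ are bounded by $\min(U,t)$, and
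$$J(\gamma_t)\le E_\gamma[c1_{\{U\le t\}}]+\Lambda E_\gamma[(t^2+W^2)1_{\{U>t\}}].\tag{7}$$

To integrate (5) we need more than two moments of $U$. Near optimality supplies them.

**Lemma 3.** Under Assumption 2, if $J(\gamma)\le J^*+\varepsilon$ with $\varepsilon\le1$, then for all $M>0$,
$$E_\gamma\big[U^2\min(U,M)^\eta\big]\le K(1+\varepsilon M^\eta).$$
In particular, $E_\gamma[U^21_{\{U>M\}}]\le K(M^{-\eta}+\varepsilon)$.

*Proof.* Since $J(\gamma_t)\ge J(\gamma)-\varepsilon$, (7) and (3) give
$$\lambda E[U^21_{\{U>t\}}]\le\varepsilon+\Lambda t^2\Pr(U>t)+2\Lambda E[W^21_{\{U>t\}}].$$
Multiply by $\eta t^{\eta-1}$ and integrate over $(0,M)$. With $U_M=\min(U,M)$, we get
$$\lambda E[U^2U_M^\eta]\le\varepsilon M^\eta+\frac{\lambda}{2+\eta}E[U_M^{2+\eta}]+2\Lambda E[W^2U_M^\eta].$$
By (3), $EU^2\le K$, so all terms are finite. The middle term on the right is at most half the left side. The last term is at most $2\Lambda E[W^2(1+U)]\le K$. ∎

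### B. Upper Bounds for Arbitrary Measurement Sharing

**Theorem 2.** Under Assumption 2, for $h\le1$, $M\ge2$ and $L\in h\mathbb N$ with $L\ge\nu M$,
$$J^*_{h,L,M}-J^*\le K(h^2+M^{-\eta}).$$
In particular, $O(\varepsilon^{-1/2-1/\eta})$ levels per coordinate suffice for an $\varepsilon$-optimal policy.

*Proof.* Take $\gamma$ with $J(\gamma)\le J^*+M^{-\eta}$, and let $\gamma'=\gamma_{M-1}$. We have $E[W^21_{\{U>M-1\}}]\le E[W^2U]/(M-1)\le K/M$. So (7) and Lemma 3 give
$$J(\gamma')\le J^*+KM^{-\eta},\qquad E_{\gamma'}U^{2+\eta}\le K .$$
By Hölder's inequality, $\langle D_{2,1+\beta},\gamma'\rangle\le K$. Lemma 2 and (5) now give a lattice policy $\pi$, bounded by $M$, with $J(\pi)\le J(\gamma')+Kh^2$. Applying (6) to $\pi^\circ$ gives $J(\pi^\circ)\le J(\pi)+Ke^{-M^2/K}$. ∎

The constant in Theorem 2 depends on the matrices and may grow quickly with the horizon. For quantization of the measurements alone, there is a bound that involves no matrices and is logarithmic in $d$.

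**Theorem 3.** Let Assumption 2 hold with $c$ depending only on $(x,u)$. Suppose that $h\le1$ and $\delta:=h^2\log(2d/h)\le1$. Let $J_h^*$ be the infimum of $J$ over the policies that depend on $y$ only through $q(y)$, with unrestricted actions. Then
$$J_h^*\le(1+3\delta)J^* .$$

*Proof.* We add noise to a quantized measurement so as to make it almost Gaussian again. Put $A=\log(2d/h)\ge\log2$ and $\epsilon=e^{-9A}$. Let $\phi_\delta$ be the $N(0,\delta)$ density, and let $\chi$ be the uniform density on $[-h/2,h/2]$.

*Step 1.* Let $s\in\mathbb R$, and let $v\sim N(0,1)$ and $\tau\sim N(0,\delta)$ be independent. The density of $q(s+v)+\tau$ at $w$ is
$$\int_{-h/2}^{h/2}\sum_z\phi_1(z+t-s)\,\phi_\delta(w-z)\,dt,$$
where $z$ runs over the midpoints. As a function of $z$, the summand is $\phi_{1+\delta}(w+t-s)$ times a Gaussian density of variance $\delta/(1+\delta)\ge\delta/2$. By Poisson summation, the latter density sums over the midpoints to at most
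$$h^{-1}\Big(1+2\sum_{k\ge1}e^{-\pi^2k^2A}\Big)\le\frac{1+3\epsilon}{h}.$$
So the density of $q(s+v)+\tau$ is at most $(1+3\epsilon)(\chi*\phi_{1+\delta})(w-s)$.

*Step 2.* Define
$$\varrho(t)=-h\sum_{j\ge0}\phi_\delta'(t+jh+h/2).$$
Then $\varrho\ge0$ on $[0,\infty)$, and $\chi*\varrho=\phi_\delta$ by telescoping. The difference $\varrho(t)-\varrho(-t)$ is the same sum taken over all $j\in\mathbb Z$. By Poisson summation, its modulus is at most
$$\frac{4\pi}{h}\sum_{k\ge1}ke^{-2\pi^2k^2A}\le\frac{13}{h}e^{-19A}\le\epsilon\,\phi_\delta(h/2).$$
Here we used $\phi_\delta(h/2)=h^{-1}(2\pi A)^{-1/2}e^{-1/(8A)}$ and $A\ge\log 2$.

Let $\bar\varrho(t)=\varrho(|t|)\ge0$. Then $\chi*\bar\varrho=\phi_\delta$ for $|t|\ge h/2$, and the last estimate gives $|\chi*\bar\varrho-\phi_\delta|\le\epsilon\phi_\delta$ everywhere. In particular, $|\int\bar\varrho-1|\le\epsilon$. Let $\tau'$ be independent of $(v,\tau)$ with density proportional to $\bar\varrho$. For every $s$, the density of $q(s+v)+\tau+\tau'$ is at most
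$$\alpha\,\phi_{1+2\delta}(\cdot-s),\qquad\alpha=\frac{(1+3\epsilon)(1+\epsilon)}{1-\epsilon}\le e^{6\epsilon}.$$

*Step 3.* Let $V(s_1,s_2)$ be the optimal cost when $x$ and $v$ have covariances $s_1I$ and $s_2I$. Feed a policy $\gamma$ with $y_k'=q(y_k)+\tau_k+\tau_k'$, using independent copies of the added noises. Applying Step 2 to each conditional density, we see that the law of $(x,y')$ is at most $\alpha^d$ times the law of $(x,y)$ under $\gamma$ in the team with noise variance $1+2\delta$. Fixing a good realization of the added noises gives
$$J_h^*\le\alpha^dV(1,1+2\delta).$$

We claim that $V(1,1+2\delta)\le V(1+2\delta,1+2\delta)$. Take a policy $\gamma$ of finite cost in the latter team, and write its state as $x+x'$ with $x'\sim N(0,2\delta I)$ independent of $x$. Fix a value $x_0$ of $x'$ at which the conditional cost is at most the mean. Let $\bar u$ be the mean action given $x'=x_0$, which is finite by (3), and let $\bar y=Hx_0+B\bar u$. In the team with state $x$, the policy $\gamma(\cdot+\bar y)-\bar u$ generates $(y-\bar y,u-\bar u)$. Centering does not increase the mean of a positive semidefinite form, and the claim follows.

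By scaling, $V(1+2\delta,1+2\delta)=(1+2\delta)J^*$. Finally, $\alpha^d\le e^{h^2/85}\le1+\delta/50$, and $(1+\delta/50)(1+2\delta)\le1+3\delta$. ∎

### C. Lower Bounds

If the zero policy is optimal, every finite model is exact. A lower bound therefore needs a nondegeneracy condition.

**Assumption 3.**

(a) $I_N$ is disjoint from the other sets $I_i$, and $u^N$ enters no measurement.

(b) The infimum of $J$ over policies with $\gamma^N$ constant is larger than $J^*$.

Under Assumptions 2 and 3(a), completing the square gives $c=|u^N-\zeta|_G^2+c_0$, where $|w|_G^2=w^{\mathsf T}Gw$ is positive definite and neither $\zeta$ nor $c_0$ involves $u^N$. We can write $y^N=s+v^N$ and $\zeta=Ay^N+\zeta_0$, where $A$ is a matrix and $(s,\zeta_0)$ is independent of $v^N$.

Let $p$ be the density of $y^N$, and let $g(w)=E[\zeta\mid y^N=w]$. Both depend only on the policies $\gamma^{-N}$ of the other agents, and
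$$J(\gamma)=J(\gamma^{-N},g)+\int|\gamma^N-g|_G^2\,p\ \ge\ J^*+\frac1K\int|\gamma^N-g|^2p .\tag{8}$$
The functions $p(w)=E\phi(w-s)$ and $(pg)(w)=E[(Aw+\zeta_0)\phi(w-s)]$ are entire. If $J(\gamma)\le J^*+1$, then for complex $w$,
$$|p(w)|+|(pg)(w)|\le K(1+|w|)e^{|w|^2/2}.\tag{9}$$

**Lemma 4.** Let Assumptions 2 and 3 hold, and let $J(\gamma_l)\to J^*$ as $l\to\infty$. There are a cube $Q_0$ of side $b\le1$, indices $j,k$, and $\epsilon\in(0,1)$ such that, along a subsequence, the associated functions satisfy
$$p_l\ge\epsilon,\qquad|\partial_kg_{l,j}|\ge\epsilon,\qquad|g_l|\le1/\epsilon\qquad\text{on }Q_0 .$$

*Proof.* The pairs $(s,\zeta_0)$ have bounded second moments, so they converge in law along a subsequence. Then $p_l$ and $p_lg_l$ converge pointwise. By (9), they converge locally uniformly together with their derivatives. Thus $p_l\to p>0$ and $g_l\to g$ in $C^1$ on real compact sets. It remains to show that $g$ is not constant.

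Suppose that $g\equiv g_0$. Since the laws of $y^N$ are tight, $g_l(y^N)\to g_0$ in probability. By Lemma 3, $U^2$ is uniformly integrable along the sequence. Hence so is $|\zeta|^2$, and by Jensen's inequality so is $|g_l(y^N)|^2$. The convergence therefore holds in mean square. The identity in (8) gives $J(\gamma_l^{-N},g_0)\le J(\gamma_l)+o(1)$, which contradicts Assumption 3(b). ∎

**Theorem 4.** Under Assumptions 2 and 3, there is $K$ such that the following hold for all $n,L\ge1$ and all policies $\gamma$.

(a) If $\gamma^N$ takes at most $n$ values on every axis-parallel segment of length one, then $J(\gamma)-J^*\ge1/(Kn^2)$.

(b) If $\gamma^N$ is constant on $[L,\infty)^{I_N}$, then $J(\gamma)-J^*\ge e^{-KL^2}$.

Consequently, every finite model satisfies
$$J^*_{h,L,M}-J^*\ge\max\Big\{\frac{\min(h,1)^2}{K},\ e^{-K(1+L^2)}\Big\}.\tag{10}$$

*Proof.* If (a) or (b) fails, choose a counterexample $\gamma_l$ for each $K=l$. Then $J(\gamma_l)\to J^*$, and we pass to the subsequence of Lemma 4. We prove both bounds along it with constants independent of $l$, which is a contradiction. The index $l$ is omitted.

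(a) Consider a segment crossing $Q_0$ parallel to the $k$th axis. On it, $g_j$ is monotone with slope at least $\epsilon$ in modulus. The points where $g_j$ is within $\epsilon b/(4n)$ of one of $n$ given numbers therefore have total length at most $b/2$. So the last integral in (8) is at least $\frac12\epsilon|Q_0|\big(\epsilon b/(4n)\big)^2$.

(b) Let $\bar u$ be the $j$th coordinate of the constant value, and put
$$F=\frac{p\,(g_j-\bar u)}{1+|\bar u|}.$$
This is an entire function obeying the bound (9). There is $w_0\in Q_0$ with $|F(w_0)|\ge1/K$. Indeed, if $|\bar u|\le2/\epsilon$, then $|g_j-\bar u|\ge\epsilon b/2$ at one end of any segment as in (a). Otherwise $|g_j-\bar u|\ge|\bar u|/2$ throughout $Q_0$.

Let $L'=L+1+\max_{Q_0}|w|_\infty$, and apply Lemma 1 to $\Phi(z)=F(w_0+L'z(1,\dots,1))$. Since $|\Phi|\le e^{KL^2}$ for $|z|\le3$, there is a real point $w_1$ with coordinates in $[L+1,KL]$ and $|F(w_1)|\ge e^{-KL^2}$. By (9) and Cauchy's estimate, $|\nabla F|\le e^{KL^2}$ within distance one of $w_1$. Thus $|F|\ge|F(w_1)|/2$ on a ball of radius $e^{-KL^2}$ inside $[L,\infty)^{I_N}$. Since $p\le1$ at real points, $|\gamma^N-g|^2p\ge F^2$ on that ball. Now apply (8).

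For (10), note that a unit segment meets at most $1/h+2$ cells, and apply (b) with $L+1$. ∎

### D. Exact Rates for Serial Teams

For the following structure, the polynomial range of Theorem 2 can be reduced to a logarithmic one.

**Assumption 4.** The sets $I_i$ partition $\{1,\dots,d\}$, and
$$y^1=H_1x+v^1,\qquad y^i=B_iu^{i-1}+v^i\quad(2\le i\le N).$$

This implies Assumption 3(a).

**Lemma 5.** Under Assumptions 2 and 4, every policy of cost at most $J^*+1$ can be replaced by one of no larger cost for which $Ee^{U^2/K}\le K$.

*Proof.* We modify the agents in order. Let $\Xi=(x,v^1,\dots,v^i,u^1,\dots,u^{i-1})$, and suppose that $Ee^{|\Xi|^2/K}\le K$. This holds for $i=1$.

Let $\mu(w)$ be the mean of $\sum_{j\ge i}|u^j|^2$ when Agent $i$ is forced to play $w$. The later actions are functions of $u^i$ and of noises independent of $\Xi$. Hence $E\mu(u^i)\le K$ by (3), and $\mu(w_0)\le K$ for some $w_0$.

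Put $Z=1+E[|\Xi|^2\mid y^i]$. By (3), there is a constant $K_1$ such that the conditional cost given $y^i$ is at least $\lambda|u^i|_\infty^2-K_1Z$ under the current policy, and at most $K_1Z$ if Agent $i$ plays $w_0$. Let Agent $i$ switch to $w_0$ whenever $\lambda|u^i|_\infty^2>2K_1Z$. The cost does not increase, the law of $\Xi$ is unchanged, and afterwards $|u^i|^2\le KZ$. Jensen's inequality gives $Ee^{|u^i|^2/K}\le K$, and Hölder's inequality completes the induction. ∎

The finite models of [6] do not use the exact cost $J$. They take a Gaussian reference measure and evaluate the reduced cost at the quantizer outputs, with the overload region represented by $0$. In our notation their objective is
$$\hat J(\pi)=\int C\big(\hat q(y),\pi(y)\big)\frac{\phi(y)}{\phi(\hat q(y))}\,dy,$$
where $\hat q$ acts coordinatewise, equals $q$ on $[-L,L)$, and equals $0$ elsewhere.

**Lemma 6.** Let Assumption 2 hold, and let $M\ge2$, $L\ge\nu M$ and $Lh\le1$. Every $\pi\in\Gamma_{h,L,M}$ satisfies
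$$\hat J(\pi)\le\big\langle(C+Kh^2D_{4,1+\beta})1_Q,\pi\big\rangle+Ke^{-M^2/K},\tag{11}$$
$$J(\pi)\le(1+Kh^2)\hat J(\pi)+Kh^2\langle D_{2,1+\beta},\pi\rangle+Ke^{-M^2/K}.\tag{12}$$

*Proof.* A cell $\mathcal S\subset Q$ with center $z$ and action $u$ contributes
$$C(z,u)\int_{|t|_\infty\le h/2}e^{-z\cdot t-|t|^2/2}\,dt$$
to $\hat J$. Since $1\le\sinh(s)/s\le e^{s^2/6}$, the integral lies between $h^de^{-dh^2/8}$ and $h^de^{h^2|z|^2/24}\le h^d(1+Kh^2|z|^2)$. By the midpoint rule and (4),
$$\Big|h^dC(z,u)-\int_{\mathcal S}C(y,u)\,dy\Big|\le Kh^2\int_{\mathcal S}D_{2,1+\beta}(y,u)\,dy .$$
Also by (4), $h^d|z|^2C(z,u)\le K\int_{\mathcal S}D_{4,1+\beta}(y,u)\,dy$. Summing over the cells accounts for $Q$ in both inequalities.

The contribution of $Q^c$ to $J$ is bounded by (6). For $\hat J$, note that $C(\hat q(y),\pi(y))\le KL^2$. In one coordinate, $\phi(t)/\phi(\hat q(t))$ is at most $2$ on $[-L,L)$ and equals $e^{-t^2/2}$ elsewhere. So $Q^c$ contributes at most $KL^{d+1}e^{-L^2/2}\le Ke^{-M^2/K}$. ∎

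For even $n$, let
$$\mathcal E_n=\inf_{L,M>0}\big(J^*_{2L/n,L,M}-J^*\big)$$
be the error of the best uniform model with $n$ cells per measurement. We can now determine its order, and show that the models of [6] attain it.

**Theorem 5.** Let Assumptions 2 and 4 hold.

(a) Fix a sufficiently large $b$, and set $M=b\sqrt{\log n}$, $L=\nu M$ and $h=2L/n$. For all large even $n$, every minimizer $\hat\pi$ of $\hat J$ over $\Gamma_{h,L,M}$ satisfies
$$\mathcal E_n\le J(\hat\pi)-J^*\le K\frac{\log n}{n^2},\qquad|\hat J(\hat\pi)-J^*|\le K\frac{\log n}{n^2},$$
where $K$ may depend on $b$. Each action coordinate has at most $n$ levels.

(b) If Assumption 3(b) also holds, then $\mathcal E_n\ge(\log n)/(Kn^2)$ for all large even $n$.

*Proof.* (a) Take $b$ so large that all the terms $e^{-M^2/K}$ below are at most $n^{-2}$. By Lemma 5, there is $\gamma$ with $J(\gamma)\le J^*+h^2$ and $E_\gamma e^{U^2/K}\le K$. The policy $\gamma'=\gamma_{M-1}$ obeys the same moment bound, and (7) gives
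$$J(\gamma')\le J(\gamma)+Ke^{-M^2/K}\le J^*+Kh^2 .$$

Apply Lemma 2 to $\gamma'$ and to the function $F=C+Kh^2D_{4,1+\beta}$ in (11). By (4) and (5), $TF\le C+Kh^2D_{4,1+2\beta}$. We obtain a lattice policy $\pi$, bounded by $M$, with $\langle F,\pi\rangle\le J^*+Kh^2$. By (11),
$$\hat J(\hat\pi)\le\hat J(\pi^\circ)\le J^*+Kh^2 .$$

Using only $U\le M$ in (12), we find that $\varepsilon:=J(\hat\pi)-J^*\le Kh^2M^2$. Thus $\varepsilon M^\eta\to0$, and Lemma 3 gives $E_{\hat\pi}U^{2+\eta}\le K$. Hence $\langle D_{2,1+\beta},\hat\pi\rangle\le K$, and a second use of (12) yields
$$J^*\le J(\hat\pi)\le\hat J(\hat\pi)+Kh^2\le J^*+Kh^2 .$$
Finally, $h^2=4\nu^2b^2n^{-2}\log n$, and the number of action levels is at most $2M/h+1\le n/2+1$.

(b) Use (10), with its constant $K$. If $K(1+L^2)\le\log n$, the error is at least $1/n$. Otherwise $L^2\ge(\log n)/(2K)$ for large $n$, and then $h^2=4L^2/n^2\ge2(\log n)/(Kn^2)$. ∎

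## V. Exact Rates for Witsenhausen's Counterexample

### A. The Counterexample as a Serial Team

Let $X\sim N(0,\sigma^2)$ and $v\sim N(0,1)$ be independent. Agent 1 plays $S=f(X)$. Agent 2 observes $Y=S+v$ and plays $g(Y)$. For $a,\sigma>0$, the cost is
$$J(f,g)=aE(X-S)^2+E(S-g(Y))^2 .$$
An optimal pair exists [3]. With $y_1=X/\sigma$ and $y_2=Y$, Assumptions 2 and 4 hold. For $\sigma=1$, $\hat J$ is the objective used in [6].

If $g$ is constant, the cost is at least $a\sigma^2/(1+a)$. This value is attained by $f(x)=ax/(1+a)$ and $g=0$, and it is strictly lowered by replacing $g$ with the conditional mean. So Assumption 3 holds, and $J^*<a\sigma^2$. Note also that $J(f,g)\le a\sigma^2$ implies $ES^2\le4\sigma^2$.

### B. Asymptotics of Quantized Policies

Let $J_n^\sharp$ be the infimum of $J$ over policies in which each agent uses at most $n$ actions, so that each agent may choose any $n$-cell quantizer. With the other agent fixed, this choice amounts to approximating a convex function by $n$ lines. We need two lemmas on that problem. A *tangent* means a left or right tangent line.

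**Lemma 7.** Let $\psi$ be convex with $|\psi(t)|\le A(1+t^2)$. For each $n\ge2$ there are at most $n$ tangents whose maximum $\varphi$ satisfies
$$0\le\psi(t)-\varphi(t)\le K(1+|t|)^4/n^2\qquad(t\in\mathbb R),$$
where $K$ depends only on $A$.

*Proof.* Convexity gives $|\psi'(t)|\le K(1+|t|)$. Integrating by parts, we see that the measure $(1+t)^{-2}(dt+\psi''(dt))$ has mass at most $K$ on $(0,\infty)$. Its quantiles give points $0=t_1<\dots<t_r<t_{r+1}=\infty$, with $r\le n/2$, such that each open interval $(t_j,t_{j+1})$ has mass at most $K/n$. For $t\in[t_j,t_{j+1})$, the gap between $\psi(t)$ and the right tangent at $t_j$ is at most
$$(t-t_j)\,\psi''\big((t_j,t)\big)\le(1+t)^4(K/n)^2 .$$
The negative half-line is treated symmetrically. ∎

**Lemma 8.** Let $\psi$ be as in Lemma 7, and suppose that it is $C^2$ on an open set $O$. Let $p$ be a probability density that is continuous on $O$, with $\int_Op=1$. Let $p_n$ be probability densities converging to $p$ locally uniformly on $O$. Put
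$$I=\frac1{24}\Big(\int_O(\psi''p)^{1/3}\Big)^3 .$$

(a) Suppose that on each compact subset of $O$ the functions $\psi_n$ are eventually $C^2$, with $\psi_n''\to\psi''$ uniformly. If $\varphi_n\le\psi_n$ is a maximum of $n$ affine functions, then $\liminf n^2\int(\psi_n-\varphi_n)p_n\ge I$. The same holds along subsequences.

(b) If $\sup_n\int t^8p_n<\infty$, then $I<\infty$, and there are maxima $\varphi_n$ of at most $n$ tangents of $\psi$ with $\limsup n^2\int(\psi-\varphi_n)p_n\le I$.

*Proof.* (a) Take nonoverlapping compact intervals $A_1,\dots,A_r\subset O$, and put $w_j=(\min_{A_j}\psi''\cdot\min_{A_j}p)^{1/3}$. If $\varphi_n$ has $n_j$ affine pieces in $A_j$, then $\sum_j n_j\le n+r$. By expansion at the midpoint, a nonnegative function with second derivative at least $\alpha$ on an interval of length $b$ has integral at least $\alpha b^3/24$. Convexity of $b\mapsto b^3$ and Hölder's inequality give
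$$\int(\psi_n-\varphi_n)p_n\ge(1-o(1))\sum_j\frac{w_j^3|A_j|^3}{24n_j^2}\ge(1-o(1))\frac{\big(\sum_jw_j|A_j|\big)^3}{24(n+r)^2}.$$
Now take the supremum over the families of intervals.

(b) Part (a) with $\psi_n=\psi$, together with Lemma 7, shows that $I<\infty$. Fix $\epsilon\in(0,1)$. Choose intervals $A_j$ as above whose union has $p$-probability greater than $1-\epsilon^6$. After subdividing them, we can choose $w_j>(\max_{A_j}\psi''\cdot\max_{A_j}p)^{1/3}$ with
$$\Sigma:=\sum_jw_j|A_j|\le(24I)^{1/3}+\epsilon .$$
Split $A_j$ into $\lfloor(1-\epsilon)nw_j|A_j|/\Sigma\rfloor$ equal parts, and use the tangents at their midpoints. The error on the union is at most $(1+o(1))\Sigma^3/(24(1-\epsilon)^2n^2)$.

Add at most $\lfloor\epsilon n\rfloor$ tangents from Lemma 7. By the Cauchy–Schwarz inequality, the error outside the union is eventually at most $K(\epsilon n)^{-2}\epsilon^3=K\epsilon/n^2$. A diagonal choice with $\epsilon\to0$ finishes the proof. ∎

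Next we describe best responses; compare [12] and [13, Section 2]. Let $S$ be any random variable independent of $v$ with $ES^2\le4\sigma^2$. Let $p_Y$ be the density of $Y=S+v$, and let $g(y)=E[S\mid Y=y]$. Differentiation gives $g'(y)=\operatorname{Var}(S\mid Y=y)$. As in [13, Lemma 2.1], conditioning reweights $S$ by a decreasing function of $(S-y)^2$. So $|g(y)-y|^2\le E(S-y)^2$, and hence $|g(y)|\le2|y|+2\sigma$. Define
$$R(u)=\int(u-g(y))^2\phi(y-u)\,dy,\qquad\ell_u(x)=2aux-au^2-R(u),\qquad\psi=\sup_u\ell_u .$$
Then $R$ is smooth, $R(0)\le K$, and $J(\tilde f,g)=a\sigma^2-E\ell_{\tilde f(X)}(X)$ for every $\tilde f$. The function $\psi$ is convex, with $-K\le\psi(x)\le ax^2$. Moreover,
$$\ell_u(x)\ge\ell_0(x)\quad\Longrightarrow\quad|u|\le2|x|+K.\tag{13}$$
So the supremum is attained. Taking limits from points of differentiability shows that every tangent of $\psi$ is one of the lines $\ell_u$. Let $O$ be the set of $x$ at which the maximizer $f(x)$ is unique and satisfies $2a+R''(f(x))>0$.

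**Lemma 9.** Let $S_n\to S$ in law with $ES_n^2\le4\sigma^2$, and mark the objects associated with $S_n$ by the subscript $n$.

(a) $R_n\to R$ in $C^2$ on compact sets. The set $O$ is open and has a null complement, and $\psi''=2af'$ is continuous on $O$. On each compact subset of $O$, $\psi_n$ is eventually $C^2$ and $\psi_n''\to\psi''$ uniformly.

(b) If $S$ is not constant, then $g_n(Y_n)$ has a density for large $n$. These densities converge locally uniformly on the open interval $g(\mathbb R)$ to the density $(p_Y/g')\circ g^{-1}$ of $g(Y)$.

*Proof.* For each $j\ge0$, the functions $s\mapsto s^j\phi(y-s)$ are uniformly bounded and equicontinuous as $y$ ranges over a compact set. So $p_{Y_n}$, $g_n$ and $g_n'$ converge locally uniformly. If $S$ is not constant, then $g'>0$, and (b) follows by a change of variables. Dominated convergence, with the linear bound on $g_n$, gives $R_n\to R$ in $C^2$ on compact sets.

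Two maximizers at $x$ produce a kink of $\psi$, which happens for at most countably many $x$. Any maximizer $u$ satisfies $x=u+R'(u)/(2a)$ and $2a+R''(u)\ge0$. If equality holds, then $x$ is a critical value of the smooth map $u\mapsto u+R'(u)/(2a)$. Such values form a null set by Sard's theorem. Hence $O$ has a null complement.

Fix $x_0\in O$ and a compact interval around $f(x_0)$ on which $2a+R''>0$. By uniqueness, (13) and locally uniform convergence, all maximizers for $R$ and for $R_n$ lie in the interior of this interval when $x$ is near $x_0$ and $n$ is large. The objectives are strictly concave there. Thus $O$ is open, and the maximizer $u_n(x)$ for $R_n$ is the local inverse of $u\mapsto u+R_n'(u)/(2a)$. It converges uniformly to $f$ near $x_0$. Finally, $\psi_n'=2au_n$ and $\psi_n''=4a^2/(2a+R_n''(u_n))$, and the same formulas hold for $\psi$. ∎

For an optimal pair, $g$ is the conditional mean and $f$ is the maximizer above, up to null sets. Using these versions, and writing $p_X$ for the density of $X$, define
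$$\mathcal B(f,g)=\frac a{12}\Big(\int_O(f'p_X)^{1/3}dx\Big)^3+\frac1{12}\Big(\int\big((g')^2p_Y\big)^{1/3}dy\Big)^3 .$$
The first term, $\mathcal B_1$, is the quantity $I$ of Lemma 8 for $\psi$ and the law of $X$. The second, $\mathcal B_2$, is $I$ for the function $t^2$ and the law of $g(Y)$. The jumps of $f$ contribute nothing.

**Theorem 6.** For Witsenhausen's counterexample with any $a,\sigma>0$, both parts of Theorem 5 hold. In particular, $\mathcal E_n=\Theta(n^{-2}\log n)$. Moreover,
$$\lim_{n\to\infty}n^2\big(J_n^\sharp-J^*\big)=\min_{(f,g)\ \mathrm{optimal}}\mathcal B(f,g)\in(0,\infty).$$

*Proof.* The assumptions of Theorem 5 were checked in Section V-A. It remains to prove the limit.

*Upper bound.* Let $(f,g)$ be optimal. Take the at most $n-1$ tangents of $\psi$ given by Lemma 8(b) for the law of $X$, and add $\ell_0$. Let $f_n(x)$ be the action whose line is highest at $x$. Then
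$$J(f_n,g)-J^*=E\big[\psi(X)-\ell_{f_n(X)}(X)\big]\le(\mathcal B_1+o(1))/n^2,$$
and $|f_n(x)|\le2|x|+K$ by (13).

Every subsequence has a further subsequence along which $\ell_{f_n(x)}(x)\to\psi(x)$ for almost every $x$. Along it, $f_n\to f$ almost everywhere, by uniqueness of the maximizer on $O$. Hence $S_n=f_n(X)\to S$ in law. For large $n$ the cost is below $a\sigma^2$, so Lemma 9 applies. The variable $S$ is not constant, because $J^*<a\sigma^2$.

By Jensen's inequality, the conditional means $g_n(Y_n)$ have bounded eighth moments. The gap between $t^2$ and its tangent at $w$ is $(t-w)^2$. So Lemmas 9(b) and 8(b) give a function $\tilde g_n$ with at most $n$ values and
$$E(\tilde g_n(Y_n)-g_n(Y_n))^2\le(\mathcal B_2+o(1))/n^2 .$$
Since $J(f_n,g_n)\le J(f_n,g)$, orthogonality gives
$$J_n^\sharp\le J(f_n,\tilde g_n)\le J^*+(\mathcal B(f,g)+o(1))/n^2 .$$
Lemma 8(b) also shows that $\mathcal B(f,g)<\infty$, and $\mathcal B_2>0$ because $g'>0$.

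*Lower bound.* Let $(f_n,\tilde g_n)$ have at most $n$ values each and cost at most $J_n^\sharp+n^{-3}$. This cost tends to $J^*$. Put $S_n=f_n(X)$, and let $g_n$ be its conditional mean estimator. Pass to a subsequence along which $n^2(J_n^\sharp-J^*)$ tends to its lower limit and $(X,S_n)$ converges in law to some $(X,S)$. Let $g,R,\psi,f$ be the objects associated with $S$. By Lemma 9(a) and Fatou's lemma,
$$a\sigma^2-E\ell_S(X)=E[a(X-S)^2+R(S)]\le J^*\le J(f,g)=a\sigma^2-E\psi(X).$$
Since $\ell_S(X)\le\psi(X)$, equality holds throughout. Thus $S=f(X)$ almost surely, the pair $(f,g)$ is optimal, and $S$ is not constant.

We have the exact decomposition
$$J(f_n,\tilde g_n)=\big(a\sigma^2-E\psi_n(X)\big)+E\big[\psi_n(X)-\ell_{n,S_n}(X)\big]+E\big(\tilde g_n(Y_n)-g_n(Y_n)\big)^2 .$$
The first term is the cost of the best response to $g_n$, so it is at least $J^*$. The second is at least the error of approximating $\psi_n$ by the maximum of the lines that $f_n$ uses. The third is at least the error of approximating $t^2$ by the tangents at the values of $\tilde g_n$, under the law of $g_n(Y_n)$. By Lemmas 9 and 8(a),
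$$\liminf_{n\to\infty} n^2(J_n^\sharp-J^*)\ge\mathcal B(f,g).$$
The upper bound holds for every optimal pair. So the limit exists, and this pair attains the minimum. ∎

## VI. Exact Rates for the Gaussian Relay Channel

### A. The Relay Channel as a Serial Team

Here $X\sim N(0,\sigma^2)$, $y^1=X+v^1$, and $y^i=u^{i-1}+v^i$ for $2\le i\le N$, with independent standard Gaussian noises. The cost is
$$c=(u^N-X)^2+\sum_{i<N}l_i(u^i)^2,\qquad l_i>0 .$$
Arbitrary positive noise variances reduce to this case by rescaling. Assumptions 2 and 4 hold, and for $\sigma=1$, $\hat J$ is the objective used in [6].

The zero policy costs $\sigma^2$, and every policy with constant $\gamma^N$ costs at least $\sigma^2$. Thus Assumption 3 holds exactly when the zero policy is not optimal.

### B. Asymptotics of Quantized Policies

Define $J_n^\sharp$ as in Section V-B.

**Theorem 7.** If the zero policy is optimal for the Gaussian relay channel, then $\mathcal E_n=J_n^\sharp-J^*=0$. Otherwise both parts of Theorem 5 hold, and
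$$\mathcal E_n=\Theta(n^{-2}\log n),\qquad J_n^\sharp-J^*=\Theta(n^{-2}).$$

*Proof.* The first case is immediate. In view of Theorems 4(a) and 5, it remains to prove that $J_n^\sharp-J^*\le K/n^2$. Start from a policy of cost at most $J^*+n^{-2}$. We show that, in any policy of cost at most $K$, Agent $i$ can be restricted to $n$ actions at an extra cost of at most $K/n^2$, with the other agents' policies unchanged. Doing this $N$ times proves the bound.

Let $Z=E[X\mid y^i]$, so that $EZ^4\le3\sigma^4$. When Agent $i$ is forced to play $w$, let $b(w)$ be the mean of $u^N$, and let $\mu(w)$ be the mean of $(u^N)^2+\sum_{i\le j<N}l_j(u^j)^2$. We consider only actions with $\mu(w)<\infty$. The later noises are independent of $(X,y^i)$, so
$$J=J_0-E\ell_{u^i}(Z),\qquad\ell_w(t)=2b(w)t-\mu(w),$$
where $J_0$ does not depend on $\gamma^i$.

Let $\psi=\sup_w\ell_w$. Since $\mu\ge b^2$, we have $\psi(t)\le t^2$. Since $E\mu(u^i)\le K$, some $w_0$ has $\mu(w_0)\le K$, and so $\psi(t)\ge-K(1+|t|)$. Lemma 7 gives at most $n$ tangents whose maximum has mean error at most $K/n^2$ at $Z$.

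Each tangent is a coefficientwise limit of lines $\ell_w$. Indeed, at a point $t$ of differentiability, lines below $\psi$ whose values at $t$ tend to $\psi(t)$ have slopes tending to $\psi'(t)$. One-sided tangents are limits of tangents at such points. Hence there are actions $w_1,\dots,w_n$ with
$$E\big[\psi(Z)-\max_j\ell_{w_j}(Z)\big]\le K/n^2 .$$
Let Agent $i$ choose the best of them. Since $\ell_{u^i}(Z)\le\psi(Z)$ for the old policy, the cost rises by at most $K/n^2$. ∎

## VII. Conclusion

We obtained error bounds for finite models of teams without any regularity of optimal policies. For Witsenhausen's counterexample and the nontrivial Gaussian relay channel, uniform quantization has error of exact order $n^{-2}\log n$, and unrestricted quantization removes the logarithm.

Our results require Euclidean measurements with densities, whereas the qualitative theorem of [6] allows more general spaces. They concern the size of the finite model and not the time needed to solve it. We do not know whether the polynomial range in Theorem 2 is necessary for teams that are not serial, and the leading constant for the relay channel remains open.

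## References

[1] J. Marschak, "Elements for a theory of teams," *Management Sci.*, vol. 1, 1955.

[2] R. Radner, "Team decision problems," *Ann. Math. Statist.*, vol. 33, 1962.

[3] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, 1968.

[4] H. S. Witsenhausen, "Equivalent stochastic control problems," *Math. Control Signals Systems*, vol. 1, 1988.

[5] A. Gupta, S. Yüksel, T. Başar, and C. Langbort, "On the existence of optimal policies for a class of static and sequential dynamic teams," *SIAM J. Control Optim.*, vol. 53, 2015.

[6] N. Saldi, S. Yüksel, and T. Linder, "Finite model approximations and asymptotic optimality of quantized policies in decentralized stochastic control," arXiv:1511.04657.

[7] G. Gnecco, M. Sanguineti, and M. Gaggero, "Suboptimal solutions to team optimization problems with stochastic information structure," *SIAM J. Optim.*, vol. 22, 2012.

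[8] T. Quartz, I. O. Shevchenko, H. De Sterck, and J. Liu, "Optimal transport, signaling structure and global bounds for Witsenhausen's counterexample," arXiv:2612.29310.

[9] N. Saldi and S. Yüksel, "Geometry of information structures, strategic measures and associated control topologies," arXiv:2010.07377.

[10] I. Hogeboom-Burr and S. Yüksel, "Sequential stochastic control (single or multi-agent) problems nearly admit change of measures with independent measurements," arXiv:2111.15120.

[11] N. Saldi, T. Linder, and S. Yüksel, "Quantized stationary control policies in Markov decision processes," arXiv:1310.5770.

[12] Y. Wu and S. Verdú, "Witsenhausen's counterexample: A view from optimal transport theory," in *Proc. IEEE Conf. Decision and Control*, 2011.

[13] S. R. Etesami and B. Touri, "Witsenhausen's counterexample: The optimal controller is either linear or has no closed form," arXiv:2612.45026.

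[14] A. V. Carter, "Deficiency distance between multinomial and multivariate normal experiments," *Ann. Statist.*, vol. 30, 2002.

[15] G. Pagès and B. Wilbertz, "Intrinsic stationarity for vector quantization: Foundation of dual quantization," *SIAM J. Numer. Anal.*, vol. 50, 2012.

[16] R. M. Gray and T. G. Stockham, "Dithered quantizers," *IEEE Trans. Inform. Theory*, vol. 39, 1993.

[17] F. W. Gehring, "The $L^p$-integrability of the partial derivatives of a quasiconformal mapping," *Acta Math.*, vol. 130, 1973.

[18] D. Hui and D. L. Neuhoff, "Asymptotic analysis of optimal fixed-rate uniform scalar quantization," *IEEE Trans. Inform. Theory*, vol. 47, 2001.

[19] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[20] D. E. McClure and R. A. Vitale, "Polygonal approximation of plane convex bodies," *J. Math. Anal. Appl.*, vol. 51, 1975.

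[21] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
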